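\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,tikz,hyperref}
\usetikzlibrary{shapes.geometric}
\newcommand{\scr}[1]{\mathcal{#1}}
\newcommand{\Do}{\textbf{do}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1.}\ }
\newcommand{\sub}[1]{\par\smallskip\noindent\textit{#1:}\ }
\newcommand{\done}{\ $\Box$\par\medskip}

\begin{document}

\title{Can entropic inequalities detect every interesting causal structure?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A causal graph is called `interesting' if its classical models obey constraints beyond the observed conditional independences. Pienaar settled the last open cases with six nodes by using `fine-grained' entropic inequalities, and proposed extending them through post-selection on arbitrary nodes and through the do-calculus. We find the size at which this programme first fails, for linear inequalities whose validity does not depend on the alphabet sizes. With both extensions, such inequalities detect every interesting graph of at most six nodes, taken in canonical form. However, there is a graph of seven nodes that supports a quantum-classical gap, and for which every such inequality is true of all probability distributions. We also address Pienaar's question of whether fine-graining can exclude the W-distribution from the Triangle scenario. No alphabet-independent linear inequality does so, but one does as soon as a single node is assumed to be binary.
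\end{abstract}

\maketitle

\section{Introduction}

A causal graph is a hypothesis about which parts of an experiment can affect which others. If every variable is observed, the hypothesis amounts to a list of conditional independences. If some are hidden, it may say more. In the Bell scenario, for instance, a classical hidden variable obeys inequalities that no observed independence implies, and that quantum systems can violate. Henson, Lal and Pusey (HLP) call a graph with such extra constraints \textit{interesting} \cite{HLP}.

How can we tell that a graph is interesting? Entropy is an attractive tool, because it turns independence into a linear condition and gives inequalities that hold for variables with any number of values \cite{CLG,WCREV}. HLP used it for most of their candidates with up to six nodes. Pienaar \cite{PIE} dealt with the three cases they left open, by using entropies conditioned on particular values of a parentless node. He called the resulting inequalities \textit{fine-grained}, and proposed two extensions: to post-select on nodes that have parents, and to use any post-intervention distribution that the do-calculus can identify. He also asked whether an extension of this kind could exclude the W-distribution from the Triangle scenario.

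Some limits of entropic methods are known. Weilenmann and Colbeck showed that ordinary entropic inequalities add nothing to the observed independences in line-like graphs \cite{WCLINE}. These include the Bell scenario, but there post-selection succeeds, as Braunstein and Caves had shown \cite{BC}. Vilasini and Colbeck studied particular nonlocal distributions that escape the post-selected inequalities \cite{VC}. These results leave open whether some fine-grained inequality always reveals that the \textit{graph} is interesting.

We show that it need not. Throughout, an entropic inequality is linear and, unless we say otherwise, must hold whatever the sizes of the alphabets. Our main result is a graph of seven nodes that has a quantum-classical gap but imposes no such inequality, with or without fine-graining, beyond those that hold for all distributions. The result concerns all true inequalities, however they are derived, so it is unaffected by non-Shannon inequalities \cite{WCNS} or by inflation \cite{WSF}. We also prove that no smaller example exists. Finally, we show that the answer to the question about the W-distribution depends on whether the size of an alphabet may be assumed.

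Sec.~\ref{sec:def} gives the definitions and states the result for six nodes, whose proof is in the Appendix. Sec.~\ref{sec:seven} introduces the seven-node graph and treats ordinary entropies. Sec.~\ref{sec:fine} treats fine-graining and the W-distribution, and Sec.~\ref{sec:end} concludes.

\section{Definitions and statement of the problem}\label{sec:def}

A generalized DAG (GDAG) is a directed acyclic graph with a set $V$ of observed nodes and some unobserved, or latent, nodes. In a \textit{classical model}, each node is a function of its parents and of independent private noise. All variables take finitely many values; for the latent variables this loses no generality \cite{FRASER}. We label values by integers and take logarithms to base 2.

Let $\scr{C}$ be the set of distributions $P(V)$ produced by classical models. Let $\scr{I}\supseteq\scr{C}$ be the set of distributions satisfying every conditional independence (CI) relation among observed nodes that is given by d-separation \cite{PEARL}. Both sets range over all finite alphabets. The graph is \textit{interesting} if $\scr{C}\neq\scr{I}$. It supports a \textit{quantum-classical gap} if quantum sources at the latent nodes can produce a distribution outside $\scr{C}$. A graph with a gap is interesting \cite{HLP}.

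\head{Definition 1: canonical GDAG}
A GDAG is \textit{canonical} if every latent node has no parents and at least two children, and the children of one latent node are never all children of another.\medskip

Evans' projection makes any GDAG canonical without changing $\scr{C}$ or $\scr{I}$ and without adding nodes \cite{EVANS16,PIE}. We consider only canonical GDAGs.

\head{Definition 2: fine-grained entropies}
Let $U,J,K$ be disjoint sets of observed nodes, with $U\neq\emptyset$, and let $j,k$ be values of $J,K$. The \textit{fine-grained entropy} $H(U|J=j,\Do(K=k))$ is the Shannon entropy of $P(U|J=j,\Do(K=k))$. We admit it only if this distribution is \textit{identifiable}, that is, determined by $P(V)$ in every classical model with strictly positive $P(V)$, and we evaluate it by an identifying formula. If no directed path leads from $K$ to $U\cup J$, the intervention has no effect and the formula is simply $P(U|J=j)$. An entropy with $J=K=\emptyset$ is \textit{ordinary}.

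\head{Definition 3: valid inequalities and certificates}
An \textit{entropic inequality} states that a finite real linear combination of fine-grained entropies is non-negative. The values $j,k$ appearing in it are its \textit{named} values. It is \textit{valid} if it holds for every strictly positive $P\in\scr{C}$, on any finite alphabets containing the named values. It is a \textit{certificate} if it is valid and some strictly positive $P\in\scr{I}$ violates it.\medskip

Strict positivity only ensures that all terms are defined. A classical model becomes strictly positive if each node outputs a random value with small probability. By continuity, a valid inequality without interventions therefore holds for every $P\in\scr{C}$ in which its conditioning events have positive probability.

The requirement on alphabets is a real restriction, to which we return in Sec.~\ref{sec:W}. It is met by the inequalities of Refs.~\cite{BC,PIE}, and by anything derived from information inequalities, CI relations and the do-calculus. The recipe of Ref.~\cite{PIE} does begin by listing the values of the fine-grained nodes, but none of these rules uses the fact that the list is complete.

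Our problem is whether every interesting graph has a certificate. For small graphs it does.

\head{Theorem 1: Certificates up to six nodes}
Every interesting canonical GDAG with at most six nodes, observed and latent together, has a certificate.\medskip

HLP and Pienaar treated a list of representatives obtained by computer enumeration and reduction. Those reductions concern interestingness rather than certificates, so we give a direct proof in the Appendix. It uses both of Pienaar's proposed extensions.

\section{A graph with no entropic constraints}\label{sec:seven}

Let $G_7$ be the GDAG with observed nodes $X,Y,S,T$, latent nodes $\lambda,\alpha,\beta$, and arrows
\begin{equation}
\lambda\to X,Y;\qquad \alpha\to X,S,T;\qquad \beta\to Y,S,T;\qquad X\to S;\qquad Y\to T .
\end{equation}
It is shown in Fig.~\ref{fig:G7}. Every two observed nodes share a latent parent. There are therefore no observed CI relations, and $\scr{I}$ contains all distributions. For the same reason, neither e-separation nor the Skeleton method \cite{EVANS12,PIE} applies.

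\begin{figure}[!htbp]
\centering
\begin{tikzpicture}[>=stealth,
 o/.style={draw,regular polygon,regular polygon sides=3,inner sep=1pt},
 l/.style={draw,circle,minimum size=7mm,inner sep=1pt}]
\node[l] (L) at (0,0) {$\lambda$};
\node[o] (X) at (-2.6,0.8) {$X$}; \node[o] (Y) at (2.6,0.8) {$Y$};
\node[l] (a) at (-0.9,1.5) {$\alpha$}; \node[l] (b) at (0.9,1.5) {$\beta$};
\node[o] (S) at (-2.6,3.1) {$S$}; \node[o] (T) at (2.6,3.1) {$T$};
\foreach \p/\q in {L/X,L/Y,a/X,a/S,a/T,b/Y,b/S,b/T,X/S,Y/T} \draw[->] (\p)--(\q);
\end{tikzpicture}
\caption{The graph $G_7$. Triangles are observed and circles are latent. Neither $S$ nor $T$ sees $\lambda$, so whatever they learn about it must be carried by the values of $X$ and $Y$.}
\label{fig:G7}
\end{figure}

Graphs with four observed nodes were surveyed by computer in Ref.~\cite{KAPW}, and we do not claim that the interestingness of $G_7$ is new. We prove the stronger statement that it has a gap. As in Refs.~\cite{FRITZ,KPC}, the idea is to force any classical model to contain a Bell experiment.

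\head{Theorem 2: The gap}
$G_7$ supports a quantum-classical gap.

\sub{Proof}
Let $a,b$ be independent settings, each equal to $0$, $1$ or $*$ with probabilities $1/20$, $1/20$ and $9/10$. Let $\alpha$ carry $a$, let $\beta$ carry $b$, and let $\lambda$ be an entangled pair. The settings $0,1$ select measurements whose outcomes $x,y$ violate the CHSH inequality \cite{CHSH}. The setting $*$ always gives the outcome $*$. The observed nodes output
\[
X=(a,x),\qquad Y=(b,y),\qquad S=b,\qquad T=a .
\]

Suppose this distribution has a classical model. Absorb the private noise into $\alpha$ and $\beta$, and discard latent values of probability zero. The first components of $X$ and $Y$ are then functions $a(\alpha,\lambda)$ and $b(\beta,\lambda)$, and the relations $S=b$ and $T=a$ hold for every triple $(\alpha,\beta,\lambda)$. Define
\[
N_\alpha=\{\lambda: a(\alpha,\lambda)\neq *\},\qquad N'_\beta=\{\lambda: b(\beta,\lambda)\neq *\}.
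\]
Fix $\alpha$ and $\beta$. Outside $N_\alpha$ the value of $X$ is $(*,*)$, so $S$ is constant there. The same reasoning applies to $Y$ and $T$. Hence
\begin{equation}\label{eq:const}
b(\beta,\cdot)\text{ is constant outside }N_\alpha,\qquad a(\alpha,\cdot)\text{ is constant outside }N'_\beta .
\end{equation}
If some $\lambda$ lies outside both sets, then both constants are $*$, and so $N_\alpha=N'_\beta$.

Call $\alpha$ \textit{small} if $\Pr(\lambda\in N_\alpha)<1/2$, and likewise for $\beta$. By Markov's inequality, each is small with probability at least $4/5$. If both are small, their sets cannot cover all $\lambda$, so the sets are equal. Thus all small $\alpha$ and all small $\beta$ have the same set $N$. Its probability $r$ satisfies $4r/5\leq 1/10$, so $r\leq 1/8$. If $\alpha$ is not small, then $N_\alpha\neq N$, and comparison with a small $\beta$ shows that $N_\alpha$ contains the complement of $N$.

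It follows that $f(\lambda)=\Pr(a\neq *|\lambda)$ equals a constant $f_0\leq 1/5$ outside $N$, and is at least $4/5$ on $N$. The same holds for $g(\lambda)=\Pr(b\neq *|\lambda)$, with a constant $g_0$. The settings are independent, and are also independent given $\lambda$. Therefore
\[
0=\mathrm{Cov}(f,g)=\mathbb{E}[(f-f_0)(g-g_0)]-\mathbb{E}[f-f_0]\,\mathbb{E}[g-g_0]\geq \tfrac{9}{25}r-r^2 .
\]
Since $r\leq 1/8$, this forces $r=0$, so $N$ is empty. Applying \eqref{eq:const} with a small $\beta$ shows that $a$ is a function of $\alpha$ alone. Similarly, $b$ is a function of $\beta$ alone. Hence $P(x,y|a,b)=\sum_\lambda P(\lambda)P(x|a,\lambda)P(y|b,\lambda)$, which contradicts the CHSH violation.\done

Although $G_7$ has constraints, a single extra bit removes all of them.

\head{Lemma 1: One bit suffices}
For every distribution $P(x,y,s,t)$ there is a classical model of $G_7$ with outputs
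\[
X=(x,m),\qquad Y=(y,m),\qquad S=s,\qquad T=t,
\]
where $m$ is a bit and $(x,y,s,t)$ has distribution $P$.\medskip

The first step of the proof is an instance of the entropy splitting of Csisz\'ar, K\"orner, Lov\'asz, Marton and Simonyi \cite{CKLMS}. The second lets an output double as a message, an idea also used in coordination by implicit communication \cite{CUFF}.

\sub{Proof}
Choose non-negative numbers $p_x,p'_y$ with $\sum_xp_x+\sum_yp'_y=1$ so as to maximize
\[
\Phi=\sum_{x,y:\,P(x,y)>0}P(x,y)\ln(p_x+p'_y).
\]
The maximum is attained and is finite. Put $M(x,y)=P(x,y)/(p_x+p'_y)$ where $P(x,y)>0$, and $M(x,y)=0$ elsewhere. If we move $(p,p')$ along the segment towards the point mass at $x$, the initial derivative of $\Phi$ is $\sum_yM(x,y)-1$. So every row sum of $M$ is at most $1$, and likewise every column sum. Moreover,
\[
\sum_xp_x\sum_yM(x,y)+\sum_yp'_y\sum_xM(x,y)=\sum_{x,y}P(x,y)=1 .
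\]
Hence row $x$ sums to exactly $1$ when $p_x>0$, and column $y$ does so when $p'_y>0$.

There are thus non-negative diagonal matrices $D,D'$ for which $\left(\begin{smallmatrix}M&D\\D'&M^{\mathsf T}\end{smallmatrix}\right)$ is doubly stochastic. By Birkhoff's theorem, this matrix is a mixture of permutation matrices. Their upper left blocks define a random matching $\mu$ between the two alphabets, with $\Pr[(x,y)\in\mu]=M(x,y)$. With probability one, $\mu$ gives a partner to every $x$ with $p_x>0$ and to every $y$ with $p'_y>0$.

Let $\beta$ and $\alpha$ carry independent copies $\mu_0$ and $\mu_1$ of $\mu$, respectively. The source $\lambda$ acts as follows.
\begin{itemize}
\item[(i)] With probability $p_x$ it announces $m=0$ and the value $x$. Node $Y$ takes $y$ to be the partner of $x$ in $\mu_0$.
\item[(ii)] With probability $p'_y$ it announces $m=1$ and the value $y$. Node $X$ takes $x$ to be the partner of $y$ in $\mu_1$.
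\end{itemize}
The pair $(x,y)$ occurs with probability $(p_x+p'_y)M(x,y)=P(x,y)$, and it always belongs to $\mu_m$. Node $S$ sees $(x,m)$ and both matchings, so it can find $y$. Likewise $T$ can find $x$. Finally, let $\alpha$ also carry an independent sample of $P(s,t|x,y)$ for each possible pair $(x,y)$. Nodes $S$ and $T$ read their outputs from the sample for the pair that occurred.\done

\head{Theorem 3: No ordinary entropic constraints}
Every inequality in ordinary entropies that is valid for $G_7$ holds for all distributions of four variables. In fact, the closed cone generated by the entropy vectors of $\scr{C}$ is the whole closed entropy cone $\overline{\Gamma^*_4}$.

\sub{Proof}
Given any $P$, apply Lemma 1 to $k$ independent copies of $P$, obtaining $Q_k\in\scr{C}$. Appending a bit raises an entropy by between $0$ and $1$, so
\[
kH_P(U)\leq H_{Q_k}(U)\leq kH_P(U)+1\qquad\text{for all }U\subseteq V .
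\]
Divide by $k$ and let $k\to\infty$.\done

\sub{Remark}
The bit $m$ cannot simply be forgotten, because $S$ and $T$ read it from $X$ and $Y$. This is why Lemma 1 is consistent with Theorem 2.

\section{Fine-graining on nodes with parents}\label{sec:fine}

The graph $G_7$ has no parentless observed node, so Theorem 3 already defeats fine-graining in its original form. We now show that the two extensions add nothing in a class of graphs that contains both $G_7$ and the Triangle.

\subsection{Preliminaries}

\head{Definition 4: pairwise confounded GDAG}
A GDAG with at least two observed nodes is \textit{pairwise confounded} if every two observed nodes share a latent parent.\medskip

Interventions are dealt with by a version of the standard `bow' argument \cite{PEARL,SP}.

\head{Lemma 2: Interventions add nothing}
In a pairwise confounded GDAG, if $P(U|J=j,\Do(K=k))$ is identifiable, then no directed path leads from $K$ to $U\cup J$. It therefore equals $P(U|J=j)$.

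\sub{Proof}
Otherwise let $v_0\to v_1\to\dots\to v_\ell$ be a shortest such path. Its interior avoids $K\cup U\cup J$. Put $u=v_\ell$ if $v_\ell\in U$, and let $u$ be any node of $U$ if not.

We build two models with binary observed nodes. In the first, each $v_i$ with $i\geq2$ copies $v_{i-1}$ with error probability $1/4$, and all other nodes are independent fair bits. The bit of $v_0$ is generated at a latent parent shared with $v_1$. So is the bit of $u$, if $u$ is not on the path. The second model differs only when $v_0$ disagrees with its latent bit. In that case $v_1$ outputs a fixed value if $u=v_\ell$, and outputs the bit of $u$ otherwise.

Without intervention there is no disagreement, so the two models have the same strictly positive $P(V)$. Under $\Do(K=k)$, disagreement has probability $1/2$. Given $J=j$, the node $u$ is then fair in the first model and biased in the second.\done

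Post-selection fails because a classical model can reserve the named values for rare occasions, and behave as it likes on those occasions. This resembles the detection loophole \cite{PEARLE}. The difficulty is to arrange it for many overlapping events at once, without a source common to all nodes.

\head{Lemma 3: Post-selected distributions can be chosen freely}
Take a pairwise confounded GDAG and a finite list of distinct events $e=\{J_e=j_e\}$ with $J_e\neq\emptyset$. Let $Q\in\scr{C}$, and for each $e$ let $R_e$ be any distribution of $V\setminus J_e$. Suppose that $Q$ and the $R_e$ use none of the values named in the list. Then there are distributions $Q_\delta\in\scr{C}$, on fixed finite alphabets, in which every listed event has positive probability, and such that as $\delta\to0$,
\[
Q_\delta\to Q,\qquad Q_\delta(V\setminus J_e|J_e=j_e)\to R_e\quad\text{for every }e .
\]

\sub{Proof}
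Let $n=|V|$ and $\eta=\delta^n$. For each $e$ choose a \textit{leader} $v_e\in J_e$. For each node $u\neq v_e$, add a \textit{flag} and a \textit{proposal}, both addressed to $u$, to a latent parent shared by $u$ and $v_e$.
\begin{itemize}
\item[(i)] If $u\in J_e$, the flag is raised with probability $\eta$, and the proposal is the value that $j_e$ assigns to $u$.
\item[(ii)] If $u\notin J_e$, the flag is raised with probability $\delta$, and the proposal is uniform on the alphabet of $u$ in $R_e$.
\end{itemize}
All these variables are independent. The leader sees the tuple $r$ of proposals of type (ii), and privately \textit{accepts} it with probability $R_e(r)$. If $J_e=V$ it always accepts. Say that $e$ \textit{fires} if all its flags are raised, its leader accepts, and no flag of another event is raised that is addressed to $v_e$ or has $v_e$ as its leader. At most one event fires, because every other leader sees one of its raised flags.

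The leader of a firing event $e$ outputs the value that $j_e$ assigns to it. Any other node with exactly one raised flag addressed to it outputs the corresponding proposal. In all remaining cases a node follows the model of $Q$, using a fixed unnamed value if an observed parent lies outside the alphabets of $Q$. This is a classical model, and we call its distribution $Q_\delta$. With probability $1-O(\delta)$ no flag is raised, so $Q_\delta\to Q$.

Fix $e$. All its flags are raised with probability
\[
s_e=\eta^{|J_e|-1}\delta^{\,n-|J_e|}.
\]
Let $\Omega_e$ be the event that $e$ fires and no flag of any other event is raised. Its probability is $(c_e+o(1))s_e$, where $c_e>0$ is the acceptance probability. Given $\Omega_e$, we have $J_e=j_e$, and the other nodes have distribution exactly $R_e$. It remains to show that the other ways of obtaining $J_e=j_e$ have probability $o(s_e)$. There are three.

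First, $e$ may fire while a flag of another event is raised. This has probability $O(\delta s_e)$.

Second, another event $e'$ may fire. Every node other than its leader then outputs its proposal for $e'$ or an unnamed value. So $J_e\subseteq J_{e'}$, and $j_{e'}$ extends $j_e$. The inclusion is strict because $e'\neq e$. The probability is at most $s_{e'}\leq(\eta/\delta)s_e=o(s_e)$, as $n\geq2$.

Third, no event may fire. Then each node of $J_e$ has a raised flag of type (i) addressed to it. This has probability $O(\eta^{|J_e|})=O(\delta^{|J_e|}s_e)$.\done

\subsection{The limit of the method}

\head{Theorem 4: Fine-graining adds nothing}
In a pairwise confounded GDAG, every valid entropic inequality is the sum of a valid inequality in ordinary entropies and of inequalities, true for all distributions, applied to post-selected distributions.

\sub{Proof}
By Lemma 2 we may assume there are no interventions. Grouping the terms by their conditioning event, we write the inequality as
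\[
f(P)+\sum_e f_e\big(P(V\setminus J_e|J_e=j_e)\big)\geq0,
\]
where $f$ and the $f_e$ are linear combinations of ordinary entropies. Entropy is continuous and is unchanged by relabelling values. Lemma 3 therefore gives $f(Q)+\sum_ef_e(R_e)\geq0$ for every $Q\in\scr{C}$ and all distributions $R_e$. Take all but one of these distributions to be point masses. We find that $f\geq0$ on $\scr{C}$, and that each $f_e\geq0$ on all distributions.\done

We can now state our main result.

\head{Theorem 5: The method first fails at seven nodes}
The graph $G_7$ supports a quantum-classical gap, yet every entropic inequality valid for it, in the linear and alphabet-independent sense of Definition 3, holds for all distributions on which its terms are defined. The least number of nodes in an interesting canonical GDAG with no certificate is exactly seven.

\sub{Proof}
The first statement combines Theorems 2, 3 and 4. The second then follows from Theorem 1.\done

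\sub{Remark}
The proof that every valid inequality for $G_7$ holds universally uses few properties of entropy. It must be continuous, invariant under relabelling and additive on independent copies, and must change by at most one when a bit is appended. That conclusion therefore also holds for inequalities mixing R\'enyi entropies of any positive orders.

\subsection{The W-distribution}\label{sec:W}

A classical model of the Triangle consists of functions $X(\alpha,\gamma)$, $Y(\beta,\gamma)$ and $Z(\alpha,\beta)$ of three independent latent variables. The W-distribution is uniform on $\{100,010,001\}$. Wolfe, Spekkens and Fritz showed by inflation that it is not classical, although it satisfies all ordinary entropic inequalities \cite{WSF,PIE}.

\head{Corollary 1: W satisfies every alphabet-independent inequality}
The W-distribution satisfies every valid entropic inequality of the Triangle whose terms are defined on it.

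\sub{Proof}
By Theorem 4 it suffices to consider ordinary entropies. Each variable has entropy $\log3-2/3$, and each larger set has entropy $\log3$. Take the three classical distributions in which one pair shares a fair bit and the third node is constant, each with weight $\log3-4/3$. Add the one in which $X,Y$ are independent fair bits and $Z=X\oplus Y$, with weight $2-\log3$. The weights are positive, and the weighted sum of the entropy vectors is that of W.\done

The answer changes if we may assume that the fine-grained node has no further values. The other two nodes can remain unrestricted.

\head{Theorem 6: An inequality with one binary node}
There is a constant $\kappa$ such that every classical distribution of the Triangle in which $Z$ takes exactly the values $0$ and $1$ satisfies
\begin{equation}\label{eq:W}
H(Z|X)+H(Z|Y)\leq\tfrac98H(Z)+\tfrac14H(XY|Z=0)+\kappa\,\Delta,
\end{equation}
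where $\Delta=H(Z|XY)+H(XY|Z=1)+H(Y|X,Z=0)$. The constant does not depend on the alphabets of $X$ and $Y$. The W-distribution violates \eqref{eq:W}.

\sub{Proof}
For W we have $\Delta=0$. The left side is $4/3$, and the right side is $\frac98(\log3-\frac23)+\frac14<1.29$.

Suppose no constant works. For each $\kappa=1,2,\dots$ choose a classical distribution violating \eqref{eq:W}. All limits below are taken along this sequence, and we pass to subsequences freely. Write $q=P(Z=1)$, $h=H(Z)$ and $H_0=H(XY|Z=0)$. The left side of \eqref{eq:W} is at most $2h$, so
\begin{equation}\label{eq:small}
H_0\leq4h,\qquad \Delta\leq h/\kappa\to0 .
\end{equation}
We also have
\[
H(Z|X)+H(Z|Y)=h+H(Z|XY)+I(X:Y|Z)-I(X:Y)\leq h+(1-q)H_0+\Delta,
\]
so a violation requires $q<3/4$. We may assume that $q$ converges.

A variable of entropy $H$ takes its most likely value with probability at least $2^{-H}\geq1-H$. By averaging, the best guess of one variable from another errs with probability at most the conditional entropy. Let $(x_z,y_z)$ be the most likely value of $XY$ given $Z=z$. By \eqref{eq:small}, $(x_1,y_1)$ has conditional probability $1-o(1)$.

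\sub{Case $q\to0$}
Here $H_0\to0$, so $(x_0,y_0)$ also has conditional probability $1-o(1)$. Let $h_2$ be the binary entropy and put $\phi(u,v)=(u+v)h_2(u/(u+v))$. This function is homogeneous, is increasing in each argument, and is at most $u+v$. For any variable $U$,
\[
H(Z|U)=\sum_u\phi\big(P(u,Z=0),P(u,Z=1)\big).
\]
If $(x_0,y_0)=(x_1,y_1)$, then eventually $H(Z|XY)\geq\phi((1-q)/2,q/2)=h/2$, contradicting \eqref{eq:small}. So suppose $x_0\neq x_1$; the argument for $y_0\neq y_1$ is the same. Both $r=P(X\neq x_0|Z=0)$ and $s=P(X=x_0|Z=1)$ tend to zero. Conditioning only on whether $X=x_0$ gives
\[
H(Z|X)\leq\phi(r,q)+\phi(1-qs,qs)\leq r+q+h_2(qs).
\]
Now $q=o(h)$, and $r=o(h)$ because $h_2(r)\leq H_0\leq4h$. Also $h_2(qs)\leq sq\log(1/q)+qs\log(e/s)=o(h)$. Thus the left side of \eqref{eq:W} is at most $(1+o(1))h$, a contradiction.

\sub{Case $\lim q>0$}
Let $\xi$ and $\zeta$ be the indicators of $X=x_1$ and $Y=y_1$. Let $f(X)$ be the best guess of $Y$ from $X$ given $Z=0$. Call a triple $(\alpha,\beta,\gamma)$ \textit{good} if
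\[
Z=\xi\zeta,\qquad\text{and}\qquad Z=0\ \Rightarrow\ Y=f(X).
\]
The probability $\epsilon$ of a bad triple tends to zero. Indeed, $P(Z=1,\xi\zeta=0)$ and $P(Z=0,Y\neq f(X))$ are each at most $\Delta$. The best guess of $Z$ from $XY$ errs with probability at most $\Delta$. Since $P(x_1,y_1,Z=1)$ stays away from zero, that guess is eventually $1$ at $(x_1,y_1)$, and so $P(Z=0,\xi\zeta=1)\leq\Delta$.

We now argue as in the spiral inflation of Ref.~\cite{WSF}. Take two independent copies of each latent variable, and write $ijk$ for $(\alpha_i,\beta_j,\gamma_k)$. The three events
\[
Z(\alpha_1,\beta_1)=1,\qquad \xi(\alpha_2,\gamma_1)=0,\qquad \zeta(\beta_2,\gamma_2)=0
\]
are independent. Suppose they all occur and the triples $111$, $122$, $121$, $211$, $221$ are good. From $111$ we get $\xi(\alpha_1,\gamma_1)=\zeta(\beta_1,\gamma_1)=1$. From $122$ we get $Z(\alpha_1,\beta_2)=0$, and then $121$ gives $\zeta(\beta_2,\gamma_1)=0$. In both $211$ and $221$ we have $Z=0$, so
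\[
Y(\beta_1,\gamma_1)=f(X(\alpha_2,\gamma_1))=Y(\beta_2,\gamma_1).
\]
This is impossible, because the two values of $\zeta$ differ. Hence $q\,P(\xi=0)P(\zeta=0)\leq5\epsilon$.

One of $P(\xi=0)$ and $P(\zeta=0)$ therefore tends to zero. Then $Z$ equals the other indicator with probability $1-o(1)$. By Fano's inequality, $H(Z|Y)$ or $H(Z|X)$ tends to zero. The left side of \eqref{eq:W} is at most $h+o(1)$, with $h$ bounded away from zero, which is again a contradiction.\done

\subsection{Discussion}

Corollary 1 and Theorem 6 show that the requirement on alphabets cannot be dropped from Theorem 4. In a pairwise confounded graph, a linear fine-grained inequality can improve on the ordinary ones only by assuming something about the alphabets.

Theorem 5 makes no claim about inequalities that assume a bound on an alphabet, or about nonlinear relations between entropies. We do not know whether inequalities of the former kind can detect every interesting graph. Our proof of Theorem 6 also does not give the best value of $\kappa$, which would govern its tolerance to noise.

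\section{Conclusions}\label{sec:end}

Linear, alphabet-independent entropic inequalities, extended in the two ways that Pienaar proposed, detect every interesting canonical graph with at most six nodes. This bound is the best possible. At seven nodes there is a graph with a quantum-classical gap that these inequalities cannot distinguish from a graph imposing no constraint at all. Its constraints disappear when two nodes may report one extra bit, and entropy per copy does not register that bit. A natural next problem is to find a graphical criterion for when the constraints of a causal structure can be removed by a bounded number of extra bits.

\appendix*
\section{Certificates for graphs of up to six nodes}

We prove Theorem 1 by showing that every canonical GDAG $G$ with at most six nodes either has a certificate or is uninteresting. Call two observed nodes \textit{adjacent} if they are joined by an arrow or share a latent parent. We use four standard facts.

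\begin{itemize}
\item[(F1)] The observed d-separations are exactly the CI relations that hold throughout $\scr{C}$. A graph without latent nodes has $\scr{C}=\scr{I}$ \cite{PEARL,MEEK}.
\item[(F2)] Suppose a path joins observed nodes $x,y$, and each observed node in its interior is a collider and an ancestor of $x$ or $y$. Then no observed set d-separates $x$ from $y$ \cite{VP}.
\item[(F3)] Let $L\subseteq V$ be a connected component of the relation of sharing a latent parent. Then $P(L|\Do(V\setminus L))$ is identified by $\prod_{v\in L}P(v|\text{predecessors of }v)$, in any topological order of $V$. The product of these factors over all components is $P(V)$ \cite{TP}.
\item[(F4)] A distribution satisfying the observed CI relations of a subgraph of $G$ lies in $\scr{I}$ when the missing observed nodes are given one value each. This holds because a path that is unblocked in the subgraph is unblocked in $G$.
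\end{itemize}

We also use the Braunstein--Caves inequality \cite{BC}. Jointly distributed variables $X_0,X_1,Y_0,Y_1$ satisfy
\begin{equation}\label{eq:BC}
H(X_1|Y_1)\leq H(X_1|Y_0)+H(Y_0|X_0)+H(X_0|Y_1).
\end{equation}
By the \textit{Bell witness} we mean the following distribution (cf.~\cite{CF}). The settings are independent fair bits. The outcomes are fair bits, independent if both settings are $1$, and otherwise equal except with a small positive probability. It is strictly positive, satisfies the CI relations of the Bell scenario, and violates \eqref{eq:BC}.

\head{Step 1: non-adjacent nodes}
Suppose $x,y$ are not adjacent, but no observed set d-separates them. Let $R=V\setminus\{x,y\}$. Deleting $R$ disconnects $x$ from $y$. Finkelstein et al.\ proved that this implies $I(x:y|R)\leq H(R)$ on $\scr{C}$ \cite{FINK}. Let $x,y$ be correlated bits with full support, and let the other nodes be constant. This distribution lies in $\scr{I}$ and violates the inequality (cf.~\cite{KAPW}).

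We may therefore assume that every non-adjacent pair is d-separated by some observed set. By (F2) and acyclicity, we obtain:
\begin{itemize}
\item[(M1)] Let $a,x,y$ be observed. Suppose $a\to x$, and $x$ is an ancestor of $y$ that shares a latent parent with $y$. If $a$ shares no latent parent with $y$, then $a\to y$.
\end{itemize}

\head{Step 2: no two latent nodes have a common child}
Let $L$ be the set of children of a latent node. For $x\in L$, let $\pi(x)$ be its set of observed parents outside $L$. By (M1), if $x$ is an ancestor of $y\in L$, then $\pi(x)\subseteq\pi(y)$. So under an intervention on $V\setminus L$, the only intervened values that affect $x$ are those of $\pi(x)$.

Suppose there are $x,y\in L$ with $a\in\pi(x)\setminus\pi(y)$ and $b\in\pi(y)\setminus\pi(x)$. Intervene to give $a,b$ values in $\{0,1\}$, and to give all other nodes outside $L$ the value $0$. Then $x$ does not depend on $b$, nor $y$ on $a$. So \eqref{eq:BC} is valid for these four post-intervention distributions, which are identifiable by (F3).

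The Bell witness on $a,b,x,y$ lies in $\scr{I}$ by (F4). In it, $a$ is independent of its predecessors, since these exclude $x$, and the same holds for $b$. The formula in (F3) therefore gives $P(x,y|a,b)$, and we have a certificate.

Otherwise, for each latent node the sets $\pi(x)$ are nested. Take one latent node and order its children $x_1,\dots,x_\ell$ so that $\pi$ is non-decreasing and ancestors come first. In any classical model, the marginal of $P(L|\Do(V\setminus L))$ on $x_1,\dots,x_i$ depends only on $\pi(x_i)$. This factor therefore has the form
\[
\prod_i K_i\big(x_i\,|\,x_1,\dots,x_{i-1},\pi(x_i)\big).
\]
Conversely, every such product of conditional distributions is achievable. If the latent node holds all the randomness, then $x_i$ can recompute $x_1,\dots,x_{i-1}$.

We may thus replace the latent node by arrows $x_i\to x_j$ for $i<j$ without changing $\scr{C}$. The new graph is acyclic, since all directed paths between members of $L$ respect the order. It has the same adjacencies and, by (F1), the same observed d-separations. The sets $\pi$ for the other latent nodes are unchanged, so we can repeat the replacement until none remain. By (F1), $G$ is uninteresting.

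\head{Step 3: three latent nodes}
From now on two latent nodes have a common child, so $|V|$ is $3$ or $4$. If there are three latent nodes, then $|V|=3$ and each pair has its own latent parent.

If there are no arrows between observed nodes, $G$ is the Triangle. The inequality $I(X:Y)+I(X:Z)\leq H(X)$ is valid \cite{FRITZ}, and three nearly equal fair bits violate it. If instead there is an arrow $X\to Y$, generate $X$ at the latent node it shares with $Z$. Then $Y$ and $Z$ both know $X$, and can use their common parent to sample $P(Y,Z|X)$. Every distribution is then classical.

\head{Step 4: two latent nodes, one with $|V|-1$ children}
Let the first latent node have children $V\setminus\{w\}$. Then $w$ is a child of the second. Let $A$ be the observed parents of $w$, let $B$ be the nodes not adjacent to $w$, and let $R=V\setminus(A\cup B\cup\{w\})$.

We claim that $A$ d-separates $w$ from $B$. Assume $B\neq\emptyset$, and let $r\neq w$ be a child of $w$ or of the second latent node. For each $b\in B$ there is a path from $w$ to $b$ whose only observed interior node is the collider $r$. By (F2) and Step 1, $r$ is not an ancestor of $w$ or of $b$. Hence $r$ is neither a member nor an ancestor of $A\cup B$. Any path from $w$ to $B$ either begins with a parent in $A$, or first enters such a node $r$ along an arrow into $r$. In both cases it is blocked by $A$.

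Every distribution with $(w\perp B|A)$ is classical. Generate $A$ and $B$ at the first latent node, and generate $w$ given $A$ with randomness from the second. Each node of $R$ knows $A$ and $B$, and either sees $w$ or can recompute it. These nodes can thus sample $P(R|A,B,w)$ using the first latent node. So $G$ is uninteresting.

\head{Step 5: the remaining graphs}
There are now four observed nodes, and two latent nodes with two children each. Write $C\to D,E$ and $B\to D,F$, and let $A$ be the observed node with no latent parent. By symmetry we assume there is no arrow $F\to E$. Applying (F2) to the paths $E\leftarrow C\to D\leftarrow B\to F$ and $A\to E\leftarrow C\to D\leftarrow B\to F$ gives:
\begin{itemize}
\item[(M2)] If $D$ is an ancestor of $E$ or $F$, then $E\to F$.
\item[(M3)] If $A\to E\to F$ and $D$ is an ancestor of $F$, then $A\to F$.
\end{itemize}
We divide into cases according to the children of $A$. To show that $G$ is uninteresting, we sample an arbitrary $P\in\scr{I}$ one node at a time. Sampling a node `at $C$' means storing its randomness in $C$, so that the other child of $C$ can recompute it from the same inputs.

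\sub{(a) $A$ has no children}
Sample $E$ at $C$. Sample $F$ at $B$, given $E$ if $E\to F$. If that arrow is absent, then $(E\perp F)$ by (M2). Now $D$ knows $E$ and $F$, and is sampled given both. Finally sample $A$ given its parents. So $G$ is uninteresting.

\sub{(b) $A\to D$, and $D$ is not an ancestor of $E$ or $F$}
Then $D$ is childless, and $P(A,E,F)$ factorizes according to the arrows among these three nodes. Sample it accordingly, with $E$ at $C$ and $F$ at $B$. Node $D$ sees $A$, recomputes $E$ and $F$, and is sampled given all three. So $G$ is uninteresting.

\sub{(c) $A\to D$, and $D$ is an ancestor of $E$ or $F$}
Then $E\to F$ by (M2), and $A\to F$ by (M1). If $A\to E$, sample $A$, and then $E$ given $A$ at $C$. Otherwise (M1) shows that $E$ has no observed parents, and the only possible parent of $A$ is $E$. In that case sample $E$ at $C$, and then $A$ given its parents. Either way, both $D$ and $F$ know $A$ and $E$. Sample $D$ at $B$ given these two, and then $F$ given all three. So $G$ is uninteresting.

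\sub{(d) $A\not\to D$, $A\to E$, and $A\to F$ or $E\to F$}
By (M1), neither $E$ nor $F$ is an ancestor of $D$. So $D$ has no observed parents, and it is the only possible parent of $A$.

Suppose first that $D\to E$ or $D\to F$. Then $E\to F$ and $A\to F$, by (M2) and (M3). Sample $D$ at $B$ if $D\to E$, and at $C$ otherwise, so that both $E$ and $F$ know it. Then sample $A$ given its parents, $E$ given $A,D$, and $F$ given $A,D,E$. So $G$ is uninteresting.

Suppose instead that neither arrow is present. Absorb the noise of $D,E,F$ into $B$ and $C$, and let $E_a,F_a$ be the values under $\Do(A=a)$. Then $E_a$ is a function of $C$, and $F_a$ is a function of $B$ and $E_a$. As $B$ and $C$ are independent,
\[
I(E_0:D)\leq I(C:D),\qquad I(F_1:D)-I(E_1:D)\leq I(B:D|E_1)\leq I(B:DC|E_1)=I(B:D|C).
\]
Adding these and using $I(BC:D)\leq H(D)$ gives
\begin{equation}\label{eq:P}
I(E_0:D)+I(F_1:D)-I(E_1:D)\leq H(D).
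\end{equation}
This is Pienaar's inequality \cite{PIE} with one negative term omitted. We have rederived it because the relation $(D\perp F|BA)$ used there is not available when $E\to F$.

Let $A,E,F$ be independent fair bits. Let $D$ copy $E$ if $A=0$ and copy $F$ if $A=1$, with a small positive error probability. The graph has a subgraph whose arrows between observed nodes are either $A\to E$, $A\to F$ or $A\to E$, $E\to F$. The observed CI relations of these subgraphs are $(A\perp D)$, together with $(E\perp F|A)$ or $(A\perp F|E)$ respectively. Our distribution satisfies all three, so it lies in $\scr{I}$. Since $(A\perp D)$, the formula in (F3) gives $P(D,E,F|A=a)$. The left side of \eqref{eq:P} is close to $2$ and the right side is $1$, so we have a certificate.

\sub{(e) The only child of $A$ is $F$, and $E\to F$}
By (M1), $F$ is childless. Sample $E$ at $C$, then $D$ given $E$ at $B$, and then $A$ given its parents. Node $F$ knows all three and is sampled last. So $G$ is uninteresting.

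\sub{(f) The only child of $A$ is $E$ or $F$, and these two are not adjacent}
By symmetry, let the child be $E$. By (M1) and (M2), both $E$ and $D$ are childless. The only further arrows possible are $F\to A$ and $F\to D$. Thus $C$ is independent of $ABF$, and $(A\perp B|F)$ holds. Hence
\[
P(e,d|a,f)=\sum_cP(c)P(e|a,c)P(d|f,c).
\]
So \eqref{eq:BC} is valid for the outcomes $E,D$ after post-selection on the settings $A,F$. The subgraph $A\to E\leftarrow C\to D\leftarrow B\to F$ has the same observed CI relations as the Bell scenario. The Bell witness therefore lies in $\scr{I}$, and we have a certificate.

These cases are exhaustive, which proves Theorem 1.\done

\end{document}
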